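\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]

\newcommand{\T}{\mathcal{T}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Spillover Effects with Incomplete Friendship Lists:\\ Half of the Names Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Respondents to network surveys name only some of their friends. This paper determines how many names are needed to learn spillover effects when network formation is unrestricted. Each respondent names a random subset of her friends, whose size may depend in any way on degrees, treatments and outcomes. We show that the distribution of the true network is identified exactly when no group can have more internal links than its members give names. If everyone names at least half of her friends, explicit weights built from one survey give an unbiased estimator of every statistic of the true network. For local statistics, including those that involve friends of friends, the added error is of order $N^{-1/2}$ and asymptotically normal, with no bound on the maximum degree. The fraction one half is sharp. With lists capped at $k$ names, spillover effects are root-$N$ estimable if true degrees are at most $2k$, while even their sign cannot be learned if degree $2k+1$ is allowed.
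\end{abstract}

\section{Introduction}\label{sec:intro}

Evaluations of programs with social spillovers usually measure the network by asking people to list their friends \citep[e.g.,][]{beuermann,cai}. The lists are incomplete, because questionnaires cap their length and respondents forget. \citet{zhang} shows that the omissions can reverse the sign of a spillover effect. She also observes that a single survey contains two measurements of the network, since every link can be reported from either end. Treating in-degree and out-degree as repeated measures, she identifies first-order spillovers when degrees are bounded, omissions are unrelated to outcomes given degree and covariates, and rank and eigenvalue conditions hold. For unbounded degrees she obtains a bias bound, and she leaves spillovers from friends of friends as an open problem. Her rank condition also fails when a cap on the list length binds.

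This paper asks when the two-sided reports can replace the true network altogether. We keep one restriction on reporting: given the length of her list, a respondent is equally likely to name any set of her friends of that size, independently of other respondents. The lengths may depend on the network, the treatments, the outcomes and one another. The network may have any clustering, homophily or strategic structure, and responses to treatment may differ across units without restriction.

We obtain three results. The first is an exact condition for identification. Call a network \emph{covered} if no group has more internal links than the total number of names given by its members. If a model contains only covered networks, then every statistic of the true network has an unbiased estimator. If it contains a single network that is not covered, then the mean degree is not identified.

The second result concerns the leading case, in which everyone names at least half of her friends. We link the reported ties into random chains and weight each tie by its position in its chain. For example, the tie in position $x$ of an open chain of $\ell$ ties receives the weight
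\[
\frac{x(\ell+1-x)}{\ell}.
\]
These weights are exactly unbiased in every such network. They require no estimate of a missing rate and no matrix inversion. In one large network, they reproduce every local statistic up to an asymptotically normal error of order $N^{-1/2}$, whose variance can be estimated. Under our reporting assumptions, this settles both the higher-order problem and the unbounded-degree problem.

The third result is that no smaller fraction works. Suppose that the questionnaire allows five names. If nobody has more than ten friends, spillover effects of any fixed order are root-$N$ estimable. If eleven friends are possible, there are two designs with spillover effects of opposite signs that no procedure can reliably tell apart, however large the sample.

Our work is closest to studies that use repeated reports of links. \citet{lss} assume independent errors with constant rates, which they estimate from replicates of the network. \citet{lqt} estimate missing rates and correct instrumental variable estimators in a linear model. We allow every respondent her own unknown rate, which may depend on her outcome. Our assumptions and those of \citet{zhang} are not nested. We drop her restrictions on network formation, outcomes and the distribution of list lengths, but she allows directed networks and arbitrarily short lists.

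A second group of papers addresses incomplete networks with other information. This includes a network model \citep{cl,hoff}, a condition on the order in which friends are named \citep{griffith}, and outside knowledge of the true mean degree \citep{marray}. \citet{momeni} study capped lists with random omissions, as we do, and derive moment estimators by approximating individual degrees with the average degree. \citet{tseng} shows that the sign of a spillover slope can be unidentified from aggregated relational data when part of the population is not surveyed. We know of no earlier necessary and sufficient condition on list lengths, or of an earlier unbiased estimator for an unrestricted network in this setting.

Several of our tools have a history. Inclusion probabilities in network samples often depend on unobserved links \citep{handcock}. Replacing them by conditional inclusion probabilities is an established device \citep{tille,cohen}. The covering inequality is the orientation condition of \citet{hakimi}. Its role here resembles that of the condition under which the capture--recapture estimator of \citet{chapman} is unbiased, namely that the two sample sizes add up to at least the population size. Splitting a graph into trails by pairing the links at each vertex is classical, and \citet{schrijver} averages over such pairings to count orientations. Our contribution is to show that the visible part of a random pairing can be simulated from the survey, and that this part suffices for exact inference.

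Section \ref{sec:setup} sets out the model. Section \ref{sec:nonid} gives the negative results, and Section \ref{sec:main} gives the identification results and the weights. Section \ref{sec:est} treats estimation and inference. Section \ref{sec:ext} provides a specification test and two extensions, and Section \ref{sec:concl} concludes. Proofs are in the appendix.

\section{Model Setup}\label{sec:setup}

There are $N$ units, all of whom are surveyed. A link is an unordered pair of distinct units, and a network is a set of links. For a network $J$, let $\deg_J(i)$ be the degree of $i$, and let $B_i(J)$ be the set of units within distance $r$ of $i$, where $r$ is a fixed integer. The true network is $G$. The true friends of $i$ form the set $\Nb_i^*$, her true degree is $\T_i^*=|\Nb_i^*|$, and the mean degree is $\bar\T=2|G|/N$.

Treatments $D_1,\dots,D_N$ are i.i.d.\ Bernoulli with known probability $p\in(0,1)$. Outcomes are
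\begin{equation}\label{eq:outcome}
Y_i=y_i\big((D_j)_{j\in B_i(G)}\big)\in[0,1],
\end{equation}
where the functions $y_i$ are unknown. We hold $G$, the functions $y_i$ and the covariates $Z_i$ fixed. If they are random, we condition on them, so their joint distribution is unrestricted. In the model of \citet{leung} and \citet{zhang}, $Y_i$ is a function of $(D_i,S_i^*,\T_i^*,Z_i,\varepsilon_i)$, where $S_i^*=\sum_{j\in\Nb_i^*}D_j$. With bounded outcomes, this is a special case of \eqref{eq:outcome} with $r=1$.

\begin{definition}[\textbf{Spillover and Policy Effects}]
The average spillover effect \citep{hlw} and the mean outcome under treatment probability $q\in[0,1]$ are
\[
\eta=\frac1N\sum_i\sum_{j\ne i}\big(E[Y_i\mid D_j=1]-E[Y_i\mid D_j=0]\big),\qquad
\mu(q)=\frac1N\sum_iE_q[Y_i],
\]
where $E_q$ refers to i.i.d.\ Bernoulli$(q)$ treatments.
\end{definition}

We observe $\bX=(Y_i,D_i,Z_i)_{i\le N}$ and a list $\Nb_i\subseteq\Nb_i^*$ from each unit. Write $\T_i=|\Nb_i|$ and $\bT=(\T_i)_{i\le N}$. A link is \emph{reported} if at least one of its ends names the other, and \emph{reciprocated} if both do. The set of reported links is $H\subseteq G$.

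\begin{assumption}[\textbf{Exchangeable Omissions}]\label{as:exch}
Conditional on $(\bT,\bX)$, the lists are independent, and $\Nb_i$ is uniformly distributed over the subsets of $\Nb_i^*$ of size $\T_i$.
\end{assumption}

Assumption \ref{as:exch} restricts which friends are omitted and leaves free how many. It is maintained unless we say otherwise. Our explicit estimator also uses the following condition.

\begin{assumption}[\textbf{Half of the Names}]\label{as:half}
$\T_i\ge\T_i^*/2$ for every $i$.
\end{assumption}

\subsection{Motivating Examples}

\begin{example}[\textbf{Capped Lists}]
The questionnaire allows $k$ names, and a respondent with more friends picks $k$ of them at random. Then $\T_i=\min\{k,\T_i^*\}$ and Assumption \ref{as:exch} holds. Assumption \ref{as:half} says that nobody has more than $2k$ friends.
\end{example}

\begin{example}[\textbf{Outcome-Dependent Recall}]
Respondent $i$ recalls each friend independently with a latent probability $\pi_i$. The vector $(\pi_i)$ may depend on $G$ and $\bX$ in any way. For instance, students who score badly may also fill in the survey carelessly. Assumption \ref{as:exch} holds, because the distribution of a list given its length does not involve $\pi_i$.
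\end{example}

\subsection{Estimators under the True Network}

A \emph{statistic} is a known function $\theta(J)$ of a network $J$, which may also depend on $(\bT,\bX)$. Its value $\theta^*=\theta(G)$ is what a researcher would compute if she knew the true network. Let $J[i]$ be the set of links of $J$ with an end in $B_i(J)$.

\begin{definition}[\textbf{Link and Local Statistics}]\label{def:local}
A link statistic has the form $\theta(J)=N^{-1}\sum_{e\in J}\varphi_e(\bX)$ with $|\varphi_e|\le1$. For $K\ge1$, an $(r,K)$-local statistic has the form
\[
\theta(J)=\frac1N\sum_i\tau_i(J)\,\varphi_i(J[i],\bX),\qquad |\varphi_i|\le1,
\]
where $\tau_i(J)$ indicates that $\deg_J(v)\le K$ and $\T_v\le K$ for all $v\in B_i(J)$.
\end{definition}

The number $K$ describes the statistic and places no restriction on $G$. Since $\T_v\le\T_v^*$, the requirement $\T_v\le K$ does not affect $\theta^*$. The following standard estimators \citep[see][]{aronow} are constant multiples of such statistics. For $r=1$, the effect $\eta$ is estimated by the link statistic
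\begin{equation}\label{eq:etastar}
\eta^*=\frac1N\sum_{\{i,j\}\in G}\frac{Y_i(D_j-p)+Y_j(D_i-p)}{p(1-p)}.
\end{equation}
For any $r$, the mean outcome $\mu(q)$ is estimated by the local statistic
\begin{equation}\label{eq:mustar}
\mu_K^*(q)=\frac1N\sum_i\tau_i(G)\,Y_i\prod_{j\in B_i(G)}\Big(\frac qp\Big)^{D_j}\Big(\frac{1-q}{1-p}\Big)^{1-D_j}.
\end{equation}
Finally, the effects in \citet{zhang} are differences of mean outcomes between cells defined by $(D_i,S_i^*,\T_i^*)$ and covariates. The sample mean in such a cell is a ratio of two local statistics of radius zero.

\section{Non-Identification under Short Lists}\label{sec:nonid}

\begin{definition}[\textbf{Covered Network}]
Given $\bT$, a network $J$ is covered if, for every set $S$ of units,
\begin{equation}\label{eq:cover}
\#\{\text{links of $J$ with both ends in }S\}\le\sum_{i\in S}\T_i.
\end{equation}
\end{definition}

Under Assumption \ref{as:half}, $G$ is covered, since the left side of \eqref{eq:cover} is at most $\sum_{i\in S}\T_i^*/2$. Under a cap of $k$ names, $G$ is covered exactly when no group has more than $k$ internal links per member. This permits arbitrarily large degrees. It holds for planar networks when $k\ge3$, and for networks that grow by adding units with at most $k$ links each.

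A \emph{model} $\C$ is a family of pairs $(G,\bT)$ with $\deg_G(i)\ge\T_i$ for all $i$. We require it to be closed under relabeling, under disjoint unions, and under deletions of links that preserve these inequalities. The last requirement says that the researcher never rules out that fewer links were omitted. Two examples are
\[
\C_\alpha=\{\T_i\ge\alpha\T_i^*\text{ for all }i\},\qquad
\C_{k,\Delta}=\{\T_i=\min(k,\T_i^*)\text{ and }\T_i^*\le\Delta\text{ for all }i\}.
\]

\begin{theorem}[\textbf{Covering Is Necessary}]\label{thm:nec}
Suppose that a model $\C$ contains a pair that is not covered. Then there are two distributions on $\C$ that generate the same distribution of the lists and have different expected mean degrees. No estimator of $\bar\T$ is unbiased over $\C$, and none is uniformly consistent over $\C$ as $N\to\infty$.
\end{theorem}

Theorem \ref{thm:nec} does not by itself rule out learning spillover effects, because outcomes can reveal links that nobody reported. The next theorem allows the researcher to use all of the data.

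\begin{theorem}[\textbf{The Sign Cannot Be Learned}]\label{thm:sign}
Fix $k\ge1$ and $p\in(0,1)$. There are a number $\eta_0>0$ and two sequences of data generating processes $P_N^+$ and $P_N^-$, with $(G,\bT)\in\C_{k,2k+1}$, that have the following properties.
\begin{itemize}
\item[(a)] Both use the same outcome equation $Y_i=1[\varepsilon_i\le\frac12+\beta_{Z_i}(S_i^*-p\T_i^*)]$, with i.i.d.\ uniform errors $\varepsilon_i$.
\item[(b)] Under $P_N^\pm$, both $\eta$ and $\mu(1)-\mu(0)$ converge in probability to $\pm\eta_0$.
\item[(c)] For every $N$, the two distributions of the observed data are within $0.08$ in total variation.
\end{itemize}
\end{theorem}

Thus every rule for deciding the sign of $\eta$ errs with probability at least $0.46-o(1)$ under one of the two processes. For any $\alpha<1/2$, we have $\C_{k,2k+1}\subseteq\C_\alpha$ when $k$ is large. Hence the fraction in Assumption \ref{as:half} cannot be lowered. The theorem is a worst-case statement, and our $\eta_0$ is very small when $k$ is large.

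\section{Main Results}\label{sec:main}

By M\"obius inversion, every statistic satisfies
\begin{equation}\label{eq:mobius}
\theta^*=\sum_{F\subseteq G}a_F,\qquad a_F=\sum_{J\subseteq F}(-1)^{|F\setminus J|}\theta(J),
\end{equation}
and the coefficients $a_F$ are known. It is therefore enough to construct, for each set $F$ of links, a weight that vanishes unless $F\subseteq H$ and has mean one when $F\subseteq G$. The usual choice is the inverse of the probability that all of $F$ is reported. It is infeasible here, because that probability depends on the true degrees.

\subsection{Identification by Conditional Inclusion Weights}

A \emph{profile} $\omega$ assigns to each unit $i$ a list of $\T_i$ other units. Let $\bar\omega$ be the set of links that it reports, and define
\[
c_F(J)=\#\{\omega:\bar\omega\cup F=J\},\qquad c(J)=c_\emptyset(J),\qquad W_F^\circ=\frac{c_F(H)}{c(H)}.
\]
These numbers depend only on the data. Under Assumption \ref{as:exch}, all profiles with $\bar\omega\subseteq G$ are equally likely. When $F\subseteq H$, it follows that $1/W_F^\circ$ is the probability that all of $F$ is reported, conditional on which other links are reported. The unknown degrees cancel from this conditional probability.

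\begin{theorem}[\textbf{Covering Is Sufficient}]\label{thm:suff}
Under Assumption \ref{as:exch}, the following hold conditional on $(\bT,\bX)$.
\begin{itemize}
\item[(a)] For every $F\subseteq G$, we have $E[W_F^\circ]=\Pr(H\cup F\text{ is covered})$.
\item[(b)] Over a model that contains only covered pairs, $\hat\theta^\circ=\sum_{F\subseteq H}a_FW_F^\circ$ is the minimum-variance unbiased estimator of $\theta^*$, for every statistic $\theta$.
\item[(c)] Let $\theta$ be $(r,K)$-local, and fix $\Delta$ and $\epsilon>0$. There is an estimator of $\theta^*$ with root mean squared error at most $\epsilon+C(\delta+N^{-1/2})$ whenever true degrees are at most $\Delta$ and $G$ becomes covered after deleting $\delta N$ links. The constant $C$ depends only on $(r,\Delta,\epsilon)$.
\end{itemize}
\end{theorem}

Part (a) requires no condition on list lengths, so it gives the exact bias when covering fails. Part (c) shows that a single large network is enough, and that a vanishing share of violations is harmless. Together with Theorem \ref{thm:nec}, we obtain a complete characterization.

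\begin{corollary}[\textbf{Exact Identification Condition}]\label{cor:iff}
For a model $\C$, the following statements are equivalent.
\begin{itemize}
\item[(i)] Every pair in $\C$ is covered.
\item[(ii)] Every statistic has an estimator that is unbiased over $\C$, conditional on $(\bT,\bX)$.
\item[(iii)] Among distributions with $(G,\bT)\in\C$, the distribution of $(G,\bT,\bX)$ is determined by that of the observed data.
\end{itemize}
If degrees are bounded in $\C$, they are also equivalent to:
\begin{itemize}
\item[(iv)] Every local statistic can be estimated from one network, consistently and uniformly over $\C$.
\end{itemize}
In particular, they hold for $\C_\alpha$ if and only if $\alpha\ge1/2$, and for $\C_{k,\Delta}$ if and only if $\Delta\le2k$.
\end{corollary}

\subsection{Chain Weights}\label{sec:chain}

The weights $W_F^\circ$ involve a count over the whole network. Under Assumption \ref{as:half}, there is a closed-form alternative.

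\medskip
\noindent\textbf{Step 1. Form Chains.} Let $\mathcal U_i$ be the set of units who name $i$ and are not named by $i$. By Assumption \ref{as:half}, $|\mathcal U_i|\le\T_i^*-\T_i\le\T_i$. Independently for each $i$, draw a uniformly random injection $\sigma_i:\mathcal U_i\to\Nb_i$. For each $j\in\mathcal U_i$, join the link $\{i,j\}$ to the link $\{i,\sigma_i(j)\}$. A reported link is joined to at most one other link at each of its ends. Hence $H$ splits into \emph{chains}, each of which is open or closed. A chain may pass through the same unit several times.

\medskip
\noindent\textbf{Step 2. Compute Weights.} Number the links of a chain consecutively from $1$ to $\ell$. If the links of $F$ in this chain occupy the positions $x_1<\dots<x_m$, with $m\ge1$, assign to the chain the factor
\begin{equation}\label{eq:chain}
\prod_{t=1}^{m-1}(x_{t+1}-x_t+1)\times
\begin{cases}
x_1(\ell+1-x_m)/\ell&\text{if the chain is open},\\[2pt]
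(\ell+x_1-x_m+1)/2&\text{if the chain is closed}.
\end{cases}
\end{equation}
For $F\subseteq H$, let $W_F$ be the product of these factors over the chains that meet $F$, with $W_\emptyset=1$. For $F\not\subseteq H$, let $W_F=0$.

\begin{theorem}[\textbf{Unbiasedness of Chain Weights}]\label{thm:chain}
Under Assumptions \ref{as:exch} and \ref{as:half}, for every set $F$ of links,
\[
E[W_F\mid\bT,\bX]=1[F\subseteq G].
\]
\end{theorem}

The idea is as follows. A respondent who names at least half of her friends behaves as if she first grouped them at random into pairs and singletons. She then names every singleton and, by a coin toss, one member of each pair. The pairings cut any network into paths and cycles, along which omissions are decided by independent fair coins. We do not observe these paths and cycles, but Step 1 generates their reported pieces with the correct distribution.

\begin{example}[\textbf{Three Mutual Friends}]
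Each of three mutual friends names one of the other two. In two of the eight profiles, all three links are reported and form a closed chain, so each has weight $2$. In the other six, two links are reported and form an open chain, so each has weight $1$. The expected total weight is $(2\cdot6+6\cdot2)/8=3$, the true number of links.
\end{example}

\section{Estimation and Inference}\label{sec:est}

\subsection{Estimation Method}

Given a statistic $\theta$, define its feasible version and a variance estimator by
\begin{equation}\label{eq:est}
\hat\theta=\sum_{F\subseteq H}a_FW_F,\qquad
\hat V=\sum_{F,F'\subseteq H}a_Fa_{F'}\big(W_FW_{F'}-W_{F\cup F'}\big).
\end{equation}
A term of $\hat V$ vanishes unless some chain meets both $F$ and $F'$. For a link statistic, $\hat\theta$ is a weighted sum over reported links. In particular, the feasible version of \eqref{eq:etastar} is
\[
\hat\eta=\frac1N\sum_{e=\{i,j\}\in H}W_e\,\frac{Y_i(D_j-p)+Y_j(D_i-p)}{p(1-p)},
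\]
which can be computed in time proportional to $N+|H|$.

\subsection{Asymptotic Properties}

Let $\F$ be the $\sigma$-field generated by $(\bT,\bX)$ and the latent pairings described above; see Lemma \ref{lem:strand}.

\begin{theorem}[\textbf{Root-$N$ Rate}]\label{thm:rate}
Under Assumptions \ref{as:exch} and \ref{as:half}, $E[\hat\theta\mid\F]=\theta^*$. Moreover, for every $N$ and every true network,
\[
E\big[(\hat\theta-\theta^*)^2\mid\F\big]\le
\begin{cases}
C\,\bar\T/N&\text{for a link statistic},\\
C(r,K)/N&\text{for an $(r,K)$-local statistic},
\end{cases}
\]
where $C$ is a universal constant and $C(r,K)$ depends only on $r$ and $K$.
\end{theorem}

The bounds hold even if every respondent names exactly half of her friends. They do not involve the maximum degree or any mixing property of the network.

\begin{theorem}[\textbf{Asymptotic Normality}]\label{thm:clt}
Suppose that Assumptions \ref{as:exch} and \ref{as:half} hold. Consider a sequence of $(r,K)$-local statistics with fixed $(r,K)$, or a sequence of link statistics with $\bar\T=O(1)$. Put $\sigma_N^2=N\Var(\hat\theta\mid\F)$.
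\begin{itemize}
\item[(a)] $E[N\hat V\mid\F]=\sigma_N^2$ and $N\hat V-\sigma_N^2=O_p(N^{-1/2})$.
\item[(b)] For each real $t$, uniformly over networks and realizations of $\F$,
\[
E\big[e^{\mathrm it\sqrt N(\hat\theta-\theta^*)}\mid\F\big]-e^{-t^2\sigma_N^2/2}\to0.
\]
\item[(c)] If $N\hat V\to_p\sigma^2$ for a constant $\sigma^2$, and $\sqrt N(\theta^*-\theta_N^0)\to_d\mathbb N(0,\Omega)$ for nonrandom targets $\theta_N^0$, then
\[
\sqrt N(\hat\theta-\theta_N^0)\to_d\mathbb N(0,\Omega+\sigma^2).
\]
\end{itemize}
\end{theorem}

By part (c), a limit theorem proved for a correctly observed network carries over, with one additional variance term. We now apply Theorem \ref{thm:rate} to the effects of interest. Let $\hat\mu_K(q)$ be the feasible version of \eqref{eq:mustar}, and let $\delta_K$ be the share of units within distance $r$ of a unit whose true degree exceeds $K$.

\begin{corollary}[\textbf{Spillover Effects}]\label{cor:effects}
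Suppose that Assumptions \ref{as:exch} and \ref{as:half} hold.
\begin{itemize}
\item[(a)] If $r=1$, then $E[\hat\eta]=\eta$ and $\Var(\hat\eta)\le\Var(\eta^*)+C(p)\bar\T/N$.
\item[(b)] For every $r$ and $q\in[0,1]$, the root mean squared error of $\hat\mu_K(q)$ is at most $\delta_K+C(r,K,p)N^{-1/2}$. If the empirical distributions of true degrees are uniformly integrable, then $\hat\mu_K(q)-\mu(q)\to_p0$ when $K\to\infty$ slowly enough.
\item[(c)] If true degrees are bounded, then $\eta$ and $\mu(q)$ have unbiased estimators with root mean squared error $O(N^{-1/2})$, for every $r$.
\item[(d)] Fix a cell of $(D_i,S_i^*,\T_i^*,Z_i)$ whose share of units is bounded away from zero in probability. The ratio of the two corresponding feasible statistics differs from the infeasible cell mean by $O_p(N^{-1/2})$, whatever the degrees of the other units.
\end{itemize}
\end{corollary}

Part (b) covers power-law degree distributions with a finite mean. The term $\delta_K$ comes from trimming the infeasible estimator, and the missing links add no bias to it. Part (c) and Theorem \ref{thm:sign} give the contrast between maximum degrees $2k$ and $2k+1$.

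\section{A Specification Test and Two Extensions}\label{sec:ext}

Some friendships may be more salient than others. The chains allow us to test for this and, when salience is known, to correct for it. For positive numbers $w_e$ attached to links, write $w(J)=\sum_{e\in J}w_e$.

\begin{proposition}[\textbf{Unequal Salience}]\label{prop:sal}
Suppose that Assumption \ref{as:half} holds. In Assumption \ref{as:exch}, replace the uniform distribution of $\Nb_i$ by probabilities proportional to $\prod_{j\in\Nb_i}w_{\{i,j\}}$.
\begin{itemize}
\item[(a)] Every open chain $Q$ contains exactly one reciprocated link. Conditional on $(\bT,\bX)$ and the chains, these links are independent, and the one in $Q$ equals $e$ with probability $w_e/w(Q)$.
\item[(b)] Theorem \ref{thm:chain} holds for single links with the following weights. If $e$ lies in an open chain $Q$, with parts $Q_1$ and $Q_2$ on its two sides, use $1+w(Q_1)w(Q_2)/\{w_ew(Q)\}$. If $Q$ is closed, use $1+w(Q\setminus\{e\})/(2w_e)$.
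\end{itemize}
\end{proposition}

Under Assumption \ref{as:exch}, the reciprocated link is uniform within each open chain. This gives an exact test. Choose a score for links that depends on $(\bX,H)$, such as similarity of outcomes, and add it over the reciprocated links. Compare the total with its distribution when one link is drawn uniformly from each open chain.

The next result allows some respondents to violate Assumption \ref{as:half}. If $|\mathcal U_i|>\T_i$, make no joins at $i$. Let $\ell_e$ be the number of links in the chain containing $e$, with $\ell_e=0$ if $e$ is not reported.

\begin{proposition}[\textbf{A Few Short Lists}]\label{prop:robust}
Suppose that Assumption \ref{as:exch} holds and that at most $\delta N$ true links touch a unit with $\T_i<\T_i^*/2$. For a link statistic and an integer $L\ge1$, let $\hat\theta_L$ use the weights $W_e1[\ell_e\le L]$. Then, for a universal constant $C$,
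\[
E\big[(\hat\theta_L-\theta^*)^2\mid\bT,\bX\big]^{1/2}\le C\Big(\sqrt{\bar\T/N}+\delta L^2+\bar\T\,2^{-L/4}\Big).
\]
\end{proposition}

\section{Conclusion}\label{sec:concl}

When omissions are exchangeable, the comparison of names with links in \eqref{eq:cover} decides whether a survey identifies the true network. If everyone names at least half of her friends, chain weights give unbiased, root-$N$ estimation of local statistics of any order. Below one half, the sign of the spillover effect may be impossible to learn.

Several questions remain. For covered networks that violate Assumption \ref{as:half}, we prove unbiasedness and, with bounded degrees, consistency, but we do not know whether the root-$N$ rate always holds. Our constants grow quickly with $r$ and $K$, and we have not studied finite-sample performance. The analysis also requires an undirected true network and excludes false reports of friendship.

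\appendix
\bigskip
\begin{center}{\Large Appendix}\end{center}

Except in the proofs of Theorem \ref{thm:sign} and the corollaries, we condition on $(\bT,\bX)$. A profile $\omega$ \emph{lies in} $J$ if $\bar\omega\subseteq J$. The number of such profiles is $z(J)=\prod_i\binom{\deg_J(i)}{\T_i}$. The constant $C$ may change from line to line.

\section{Lemmas}

The first lemma is a form of the theorem of \citet{hakimi}.

\begin{lemma}\label{lem:hall}
$c(J)>0$ if and only if $J$ is covered and $\deg_J(i)\ge\T_i$ for all $i$.
\end{lemma}

\begin{proof}
If $J=\bar\omega$, then every link inside $S$ is named by a member of $S$, so both conditions hold. Conversely, give each unit $i$ a set of $\T_i$ slots, and allow a link to occupy a slot of either of its ends. Any set of links whose ends form the set $S$ has access to $\sum_{i\in S}\T_i$ slots. By \eqref{eq:cover} and Hall's marriage theorem, all links of $J$ can be put in distinct slots. Since $\deg_J(i)\ge\T_i$, the empty slots of $i$ can be filled with other links of $J$ at $i$. The resulting profile reports exactly $J$.
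\end{proof}

\begin{lemma}[Parity]\label{lem:parity}
Suppose that $z(G_0)>0$ and $c(G_0)=0$. Draw $G\subseteq G_0$ with probability proportional to $z(G)$, subject to $|G_0\setminus G|$ being even (distribution $\pi^+$) or odd (distribution $\pi^-$). Then draw a uniform profile $\omega$ in $G$.
\begin{itemize}
\item[(a)] Under both distributions, the probability of a profile $\omega$ in $G_0$ is proportional to $2^{|G_0\setminus\bar\omega|}$.
\item[(b)] Let $e\in G_0\setminus\bar\omega$. If $|G_0\setminus\bar\omega|\ge2$, then $\Pr(e\in G\mid\omega)=1/2$ under both. If $G_0\setminus\bar\omega=\{e\}$, this probability is $1$ under $\pi^+$ and $0$ under $\pi^-$.
\end{itemize}
\end{lemma}

\begin{proof}
The pair $(G,\omega)$ is uniform over all pairs with $\bar\omega\subseteq G\subseteq G_0$ and the required parity. The set $G_0\setminus\bar\omega$ is nonempty because $c(G_0)=0$. Hence exactly half of its subsets have each parity, which gives (a). Given $\omega$, the set $G_0\setminus G$ is a uniform subset of $G_0\setminus\bar\omega$ of the required parity, which gives (b).
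\end{proof}

\begin{lemma}[Locality]\label{lem:local}
Let $\theta$ be $(r,K)$-local. Suppose that every unit with $\T_v\le K$ has true degree at most $\Delta$, where $\Delta\ge2$, and put $M=\Delta\sum_{t=0}^r\Delta^t$. With $n=N$, there are sets $E_1,\dots,E_n\subseteq G$ and numbers $a_{s,F}$ such that
\begin{equation}\label{eq:local}
Na_F=\sum_{s:\,F\subseteq E_s}a_{s,F}\quad\text{for all }F\subseteq G,\qquad |E_s|\le M,\qquad\sum_{F\subseteq E_s}|a_{s,F}|\le4^M,
\end{equation}
and each link belongs to at most $M$ of the sets $E_s$. For a link statistic, the same conclusion holds in every network, with $M=1$ and $n=|G|$.
\end{lemma}

\begin{proof}
For a link statistic, take the sets $E_s$ to be the single links of $G$. For a local statistic, let $V_i$ be the set of units joined to $i$ by a path in $G$ of length at most $r$ all of whose units, including its ends, have $\T_v\le K$. Let $E_i$ be the set of true links with an end in $V_i$. We have $|V_i|\le M/\Delta$, and $v\in V_i$ if and only if $i\in V_v$. Hence $|E_i|\le M$, and each link belongs to at most $2M/\Delta\le M$ sets.

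Put $f_i(J)=\tau_i(J)\varphi_i(J[i],\bX)$. We claim that $f_i(J)=f_i(J')$ for $J\subseteq G$ and $J'=J\cap E_i$. If $B_i(J')$ contains a unit with $\T_v>K$, then so does $B_i(J)$, and both values are zero. Otherwise $B_i(J')\subseteq V_i$, so $J$ and $J'$ have the same links at every unit of $B_i(J')$. Induction on the distance from $i$ gives $B_i(J)=B_i(J')$ and $J[i]=J'[i]$, which proves the claim.

For $F\subseteq G$, it follows that $a_{i,F}=\sum_{J\subseteq F}(-1)^{|F\setminus J|}f_i(J)$ vanishes unless $F\subseteq E_i$. There are at most $2^M$ remaining coefficients, each of absolute value at most $2^M$.
\end{proof}

Under Assumption \ref{as:half}, Lemma \ref{lem:local} applies to every network with $\Delta=2K$. This is why no bound on the maximum degree is needed.

\begin{lemma}[Latent Pairings]\label{lem:strand}
Under Assumptions \ref{as:exch} and \ref{as:half}, one can enlarge the probability space so that the true links at each unit $i$ are partitioned into pairs and singletons, called nodes, with the following properties. Let $\F$ be generated by $(\bT,\bX)$ and these partitions.
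\begin{itemize}
\item[(a)] Given $\F$, each node selects one of its links, uniformly and independently. The list of $i$ corresponds to the links selected by her nodes.
\item[(b)] Regard each true link as an edge between the two nodes that contain it. The resulting graph is a disjoint union of paths and cycles, called strands. The chains are the connected components formed in this graph by the reported links.
\item[(c)] $\Pr(\ell_e\ge m\mid\F)\le m^22^{1-m}$ for every $e\in G$ and $m\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Given the lists, draw independent uniform injections $\bar\sigma_i:\Nb_i^*\setminus\Nb_i\to\Nb_i$. They exist by Assumption \ref{as:half}. The restriction of $\bar\sigma_i$ to $\mathcal U_i$ is a uniform injection, so we may take it to be $\sigma_i$. Pair $\{i,j\}$ with $\{i,\bar\sigma_i(j)\}$ for each $j\in\Nb_i^*\setminus\Nb_i$, and leave the other links at $i$ as singletons.

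(a) The objects $(\Nb_i,\bar\sigma_i)$ are independent across $i$ and uniform over their possible values. These values are in bijection with the choices of a partition into $\T_i^*-\T_i$ pairs and $2\T_i-\T_i^*$ singletons, together with one selected link in each node. This proves (a).

(b) Every node has degree one or two, so the components are paths and cycles. In the pair formed by $\{i,j\}$ and $\{i,\bar\sigma_i(j)\}$, the second link is always reported. The first is reported exactly when $j\in\mathcal U_i$. Thus Step 1 joins two reported links exactly when they share a node.

(c) Consider $m$ consecutive links of a strand and the $m-1$ nodes between them. Each of these nodes points forward or backward. If all $m$ links are reported, no backward node is immediately followed by a forward node. Only $m$ of the $2^{m-1}$ patterns have this property. If $\ell_e\ge m$, then one of the at most $m$ runs of $m$ consecutive links containing $e$ is fully reported. A union bound gives (c).
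\end{proof}

Let $\dist(e,e')$ be the number of steps from link $e$ to link $e'$ along their strand, and let it be infinite if they lie on different strands. The distance between two sets of links, or between a node and a link, is the minimum over their links. For $A\subseteq G$, put $\ell(A)=\max_{e\in A}\ell_e$, with $\ell(\emptyset)=0$. By \eqref{eq:chain},
\begin{equation}\label{eq:wbound}
0\le W_F\le(1+\ell(F))^{|F|}.
\end{equation}

\begin{lemma}[Variance Bound]\label{lem:var}
In the setting of Lemma \ref{lem:strand}, condition on $\F$. For each $s$ in a finite set, let $A_s\subseteq G$ have at most $m$ links. Let $\Psi_s$ be a function of the chains containing the links of $A_s$, where an unreported link has an empty chain. If $|\Psi_s|\le b_s(1+\ell(A_s))^m$, then
\[
\Var\Big(\sum_s\Psi_s\Bigm|\F\Big)\le C(m)\sum_{e\in G}\lambda_e^2,\qquad\text{where }\lambda_e=\sum_{s:\,e\in A_s}b_s.
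\]
\end{lemma}

\begin{proof}
Let $\Psi_s^x$ be the value of $\Psi_s$ after the selection at node $x$ is redrawn independently. Only the links of $x$ can change from reported to unreported or back. If $\ell_e<\dist(x,e)$, then none of these links is $e$, lies in the chain of $e$, or is adjacent to that chain. The chain of $e$ is then unchanged.

Put $\gamma(t)=\{(t+1)^22^{1-t}\}^{1/4}$ and $\gamma(\infty)=0$. Lemma \ref{lem:strand}(c) gives $\|\Psi_s\|_4\le C(m)b_s$. By H\"older's inequality,
\[
\|\Psi_s-\Psi_s^x\|_2\le2\|\Psi_s\|_4\sum_{e\in A_s}\Pr\big(\ell_e\ge\dist(x,e)\big)^{1/4}
\le C(m)\,b_s\sum_{e\in A_s}\gamma(\dist(x,e)).
\]
The Efron--Stein inequality \citep{steele} states that $\Var(\Psi)\le\frac12\sum_x\|\Psi-\Psi^x\|_2^2$ for a function $\Psi$ of independent variables. Hence
\[
\Var\Big(\sum_s\Psi_s\Big)\le C(m)\sum_x\Big(\sum_e\lambda_e\gamma(\dist(x,e))\Big)^2.
\]
At each finite distance, a node has at most two links and a link has at most two nodes. So all row and column sums of the matrix $\gamma(\dist(x,e))$ are at most $2\sum_t\gamma(t)<\infty$. The Cauchy--Schwarz inequality completes the proof.
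\end{proof}

\section{Proofs in Section \ref{sec:nonid}}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Let $(G_1,\bT)\in\C$ be not covered. The links reported by any profile in $G_1$ form a covered network. Add the remaining links of $G_1$ one at a time, and stop at the first network $G_0$ that is not covered. If $e$ is the last link added, Lemma \ref{lem:hall} gives $c(G_0)=0$ and $c(G_0\setminus\{e\})>0$.

The distributions $\pi^\pm$ of Lemma \ref{lem:parity} are supported on $\C$, because $\C$ is closed under deletions. They generate the same distribution of the lists. By part (b) of that lemma,
\[
E_{\pi^+}|G|-E_{\pi^-}|G|=\Pr(|G_0\setminus\bar\omega|=1)>0.
\]
Take all outcomes and covariates to be zero. Then the observed data have the same distribution in the two cases, which rules out an unbiased estimator. Next take the disjoint union of many independent draws from $\pi^+$, or from $\pi^-$. The data again have the same distribution, while the mean degrees converge to different limits. This rules out uniform consistency.
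\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sign}]
\textbf{Step 1: The networks.} Take $k+1$ disjoint cliques of $2k+1$ units and one further unit $u$. Link $u$ to one member of each clique, and call these $k+1$ links spokes. Let $G_0$ be this network, and give every unit a list of length $k$. Its maximum degree is $2k+1$. The number of links exceeds the number of names by one, so $c(G_0)=0$.

If any one spoke is removed, all remaining links can be reported. Indeed, let $u$ use the other $k$ spokes, place each clique on a circle, and let each member name the next $k$ members. Call a profile \emph{critical} if the only link of $G_0$ that it does not report is a spoke. Let $t^\pm$ be the expected true degree of $u$ under $\pi^\pm$. By Lemma \ref{lem:parity},
\[
t^+-t^-=\Pr(\text{the profile is critical})>0.
\]

A \emph{block} consists of a draw from $\pi^\pm$ and a separate linked pair of units who name each other. It has $n_0=(k+1)(2k+1)+3$ units. Under $P_N^\pm$, take $\lfloor N/n_0\rfloor$ independent blocks, leave the remaining units isolated, and assign the labels $1,\dots,N$ uniformly at random. Then $(G,\bT)\in\C_{k,2k+1}$.

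\medskip\noindent
\textbf{Step 2: The outcomes.} Let $Z_i=1$ for the unit $u$ of each block, $Z_i=2$ for the members of the separate pair, and $Z_i=0$ otherwise. In the outcome equation of (a), set
\[
\beta_0=0,\qquad\beta_1=\frac1{4(k+1)},\qquad\beta_2=-\frac{\beta_1(t^++t^-)}4.
\]
All the thresholds $\frac12+\beta_{Z_i}(S_i^*-p\T_i^*)$ lie in $[1/4,3/4]$. The expected contribution of a block to $N\eta$, and also to $N\{\mu(1)-\mu(0)\}$, is
\[
\beta_1t^\pm+2\beta_2=\pm\beta_1(t^+-t^-)/2.
\]
The contributions are bounded and i.i.d. This proves (b), with $\eta_0=\beta_1(t^+-t^-)/(2n_0)$.

\medskip\noindent
\textbf{Step 3: One block.} The profile, the treatments and all outcomes other than $Y_u$ have the same joint distribution under the two processes. Given these variables, $Y_u=1$ with probability
\[
\frac12+\beta_1\sum_j\Pr(\{u,j\}\in G\mid\omega)\,(D_j-p).
\]
By Lemma \ref{lem:parity}(b), this probability is the same under the two processes unless $\omega$ is critical.

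In a critical block, let $\{u,j\}$ be the unreported spoke, and call the clique of $j$ \emph{detached}. No reported link connects it to the rest of the block. The spoke is a true link under $P_N^+$ and is absent under $P_N^-$. Let $h$ be the displayed probability under $P_N^-$. The likelihood ratio of the block is
\[
1+\xi\zeta,\qquad\text{where }\ \xi=\frac{\beta_1(Y_u-h)}{h(1-h)},\quad\zeta=D_j-p.
\]
By Lemma \ref{lem:parity}(a), critical profiles are equally likely. Under $P_N^-$, the lists, treatments and outcomes of the detached clique are therefore independent of those of the rest of the block. In particular, $\xi$ and $\zeta$ are independent. Both have mean zero, and $E\xi^2\le\frac1{64}\cdot\frac{16}3=\frac1{12}$ and $E\zeta^2\le\frac14$.

\medskip\noindent
\textbf{Step 4: The full sample.} Suppose that there are $m$ critical blocks. Permute their detached cliques, together with their data, uniformly at random among these blocks. Since this only relabels units, the observed data can be generated from the permuted blocks by assigning random labels. It thus suffices to bound the distance between the two distributions of the permuted blocks.

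Condition on which blocks are critical and on their unreported spokes. This information has the same distribution under both processes. The permutation preserves the distribution under $P_N^-$, so the likelihood ratio of the permuted blocks is
\[
\Lambda=\frac1{m!}\sum_\varsigma\prod_{g=1}^m(1+\xi_g\zeta_{\varsigma(g)})=\sum_{t=0}^m\frac{e_t(\xi)\,e_t(\zeta)}{\binom mt}.
\]
Here $\varsigma$ ranges over permutations, and $e_t$ is the elementary symmetric polynomial of degree $t$. This is the likelihood ratio of a broken sample \citep{bai}. Under $P_N^-$, the terms of the last sum are orthogonal, and $E[e_t(\xi)^2]=\binom mt(E\xi^2)^t$, with the same formula for $\zeta$. Hence
\[
E[\Lambda^2]-1=\sum_{t=1}^m(E\xi^2\,E\zeta^2)^t\le\sum_{t\ge1}48^{-t}=\frac1{47}.
\]
The total variation distance is at most $\frac12E|\Lambda-1|\le1/(2\sqrt{47})<0.08$.
\end{proof}

\section{Proofs in Section \ref{sec:main}}

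\begin{proof}[Proof of Theorem \ref{thm:suff}]
(a) For $J\subseteq G$, we have $\Pr(H=J)=c(J)/z(G)$ and $\Pr(H\cup F=J)=c_F(J)/z(G)$. Therefore
\[
E[W_F^\circ]=\sum_{J\subseteq G:\,c(J)>0}\frac{c_F(J)}{z(G)}=\Pr\big(c(H\cup F)>0\big).
\]
Every unit $i$ has degree at least $\T_i$ in $H\cup F$, so Lemma \ref{lem:hall} gives (a).

(b) Subsets of a covered network are covered. Unbiasedness thus follows from (a) and \eqref{eq:mobius}. Given $H$, the profile is uniform over the $c(H)$ profiles that report $H$, whatever $G$ is. So $H$ is sufficient. Suppose that a function $g(H)$ has mean zero throughout the model, and let $(G,\bT)$ be in the model. Then $\sum_{J'\subseteq J}c(J')g(J')=0$ for every $J\subseteq G$, because either $(J,\bT)$ is in the model or every $c(J')$ in the sum is zero. M\"obius inversion gives $c(J)g(J)=0$ for all $J\subseteq G$. Thus $H$ is complete, and the Lehmann--Scheff\'e theorem gives (b).

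(c) We may assume $\Delta\ge2$. Let $R$ be a set of at most $\delta N$ links such that $G\setminus R$ is covered. Distances in this proof are measured in $G$.

\medskip\noindent
\textbf{Step 1: Inserting one link.} For a link $e$ and an integer $L\ge2$, we define a partial map $\rho_{e,L}$ on profiles by the usual augmenting-path construction. If $e\in\bar\omega$, leave $\omega$ unchanged. Otherwise take a shortest sequence $v_0,\dots,v_t$ in which $v_0$ is an end of $e$, each $v_s$ with $s<t$ names $v_{s+1}$, and $v_t$ has a reciprocated link $\{v_t,v_{t+1}\}$. Break ties by the labels. The map fails if there is no such sequence with $t\le L$.

Let $v_{-1}$ be the other end of $e$. For $s=0,\dots,t$, replace $v_{s+1}$ by $v_{s-1}$ in the list of $v_s$. The new name was not already in that list. For $s=0$ this is because $e$ was unreported, and for $s\ge1$ it is because $v_{s-1}$ has no reciprocated link, by minimality. Minimality also shows that $v_0,\dots,v_{t+1}$ are distinct, so $v_{t+1}$ still names $v_t$. The new profile therefore reports exactly $\bar\omega\cup\{e\}$.

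The map does not depend on $G$. For $e\in G$ and profiles in $G$, it reads and changes only lists within distance $L+1$ of $e$. Each such profile thus has at most $A_L$ preimages, where $A_L$ depends only on $(L,\Delta)$.

\medskip\noindent
\textbf{Step 2: The probability of failure.} Let $e\in G$ have no link of $R$ within distance $L$, and let $\omega$ be a uniform profile in $G$. Starting from the two ends of $e$, reveal lists one at a time in breadth-first order, following the names. Stop when $L$ lists have been revealed or no named unit remains unrevealed. If $\rho_{e,L}$ fails, then $e$ is unreported and no revealed unit has a reciprocated link.

In that event the search cannot run out of units. If it did, the revealed set $S$ would contain $\sum_{i\in S}\T_i$ distinct reported links as well as $e$. None of these is in $R$, which contradicts the fact that $G\setminus R$ is covered. So $L$ lists are revealed. Every revealed unit except the ends of $e$ was named by an earlier one. Hence at least $(L-2)/\Delta-2$ revealed units have nonempty lists and are not ends of $e$. When such a list is revealed, it contains the unit who first named its owner with conditional probability at least $1/\Delta$, and this would create a reciprocated link. The failure probability is therefore at most
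\[
\epsilon_L=(1-1/\Delta)^{(L-2)/\Delta-2},
\]
which tends to zero as $L\to\infty$.

\medskip\noindent
\textbf{Step 3: The estimator.} Take $M$ from Lemma \ref{lem:local}. Choose $L_1\le\dots\le L_M$ successively so that
\[
\sum_{t=1}^M\epsilon_{L_t}\prod_{s<t}A_{L_s}\le4^{-M}\epsilon.
\]
For $F=\{e_1,\dots,e_m\}$ with $m\le M$, ordered by the labels, put $\rho_F=\rho_{e_m,L_m}\circ\dots\circ\rho_{e_1,L_1}$. Let $\tilde W_F$ be the number of profiles that $\rho_F$ maps to the observed profile. This weight is observable and vanishes unless $F\subseteq H$.

Let $F\subseteq G$. A successful application of $\rho_F$ adds exactly $F$ to the reported links, so a profile lies in $G$ if and only if its image does. Since profiles in $G$ are equally likely, $E[\tilde W_F]$ is the probability that $\rho_F$ succeeds. After $t-1$ successful insertions, no profile has probability above $\prod_{s<t}A_{L_s}/z(G)$. By Step 2, if no link of $R$ is within distance $L_M$ of $F$, then
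\[
1-4^{-M}\epsilon\le E[\tilde W_F]\le1.
\]
For every other $F\subseteq G$ with $|F|\le M$, the mean lies in $[0,1]$.

Use the estimator $\sum_{F\subseteq H,\,|F|\le M}a_F\tilde W_F$. At most $C\delta N$ of the sets $E_i$ are within distance $L_M$ of $R$, so \eqref{eq:local} bounds the bias by $\epsilon+C\delta$. The estimator is the average over $i$ of the bounded variables $\sum_{F\subseteq E_i}a_{i,F}\tilde W_F$. Each depends only on lists within a bounded distance of $i$. Since lists are independent and degrees are bounded, the variance is at most $C/N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
If (i) holds, Theorem \ref{thm:suff}(b) gives (ii). Applying it to indicators of events concerning $(G,\bT,\bX)$ gives (iii). Theorem \ref{thm:suff}(c), with $\delta=0$ and $\epsilon\to0$ slowly, gives (iv). If (i) fails, Theorem \ref{thm:nec} shows that (ii), (iii) and (iv) all fail; with bounded degrees, the mean degree is a constant multiple of a local statistic.

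For the last sentence, Assumption \ref{as:half} holds in $\C_\alpha$ if $\alpha\ge1/2$ and in $\C_{k,\Delta}$ if $\Delta\le2k$. A clique of $2k+2$ units with lists of length $k$ is not covered. It belongs to $\C_{k,\Delta}$ if $\Delta\ge2k+1$, and to $\C_\alpha$ if $\alpha\le k/(2k+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chain}]
If $F\not\subseteq G$, then $W_F=0$. Let $F\subseteq G$. We prove the stronger statement $E[W_F\mid\F]=1$.

Condition on $\F$. All vectors of node selections are equally likely; let $n_*$ be their number. For $F\subseteq J\subseteq G$, let $n_F(J)$ be the number of vectors for which $H\cup F=J$, and let $n_\emptyset(J)$ be the number for which $H=J$. Suppose that $n_F(J)>0$. Then every node contains a link of $J$, and both counts factor over the paths and cycles that $J$ forms on the strands.

Consider a path with $g$ links and $g+1$ nodes, in which all $g$ links must be selected. Suppose that $b\in\{0,1,2\}$ of its ends also have an optional link that leaves the path. There are exactly $g+b$ admissible selections. Indeed, if no optional link is used, then one of the $g$ links is selected twice, and all other nodes must point toward it. If an end uses its optional link, all nodes must point toward that end. The count also holds for $g=0$, when the path is a single node with $b$ choices.

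Thus a path of $J$ with $\ell\ge1$ links contributes the factor $\ell$ to $n_\emptyset(J)$. A cycle contributes $2$, since all its nodes must point in the same direction. In particular, $n_\emptyset(J)>0$.

For $n_F(J)$, the links of $F$ are optional, and we cut each component at these links. Let their positions be $x_1<\dots<x_m$, with $m\ge1$. The piece between positions $x_t$ and $x_{t+1}$ has $g=x_{t+1}-x_t-1$ and $b=2$, so it contributes $x_{t+1}-x_t+1$. On a path, the two outer pieces have $b=1$ and contribute $x_1$ and $\ell+1-x_m$. On a cycle, the remaining piece has $b=2$ and contributes $\ell+x_1-x_m+1$. Components that do not meet $F$ contribute equally to both counts.

Comparing with \eqref{eq:chain} and using Lemma \ref{lem:strand}(b), we find $W_F=n_F(H)/n_\emptyset(H)$ whenever $F\subseteq H$. Hence
\begin{equation}\label{eq:count}
E[W_F\mid\F]=\sum_{J:\,n_F(J)>0}\frac{n_\emptyset(J)}{n_*}\cdot\frac{n_F(J)}{n_\emptyset(J)}=\frac1{n_*}\sum_Jn_F(J)=1.
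\end{equation}
\end{proof}

\section{Proofs in Section \ref{sec:est}}

Apply Lemma \ref{lem:local}, with $\Delta=2K$ for a local statistic. Since $H\subseteq G$,
\begin{equation}\label{eq:sum}
N\hat\theta=\sum_{s=1}^n\hat f_s,\qquad\hat f_s=\sum_{F\subseteq E_s}a_{s,F}W_F,\qquad|\hat f_s|\le4^M(1+\ell(E_s))^M,
\end{equation}
where the bound follows from \eqref{eq:wbound}. Given $\F$, the variable $\hat f_s$ is a function of the chains containing the links of $E_s$.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Unbiasedness follows from \eqref{eq:mobius} and \eqref{eq:count}. Apply Lemma \ref{lem:var} to \eqref{eq:sum}. We have $\lambda_e\le M4^M$, and $\lambda_e\ne0$ for at most $Mn$ links. Hence $\Var(\hat\theta\mid\F)\le C(M)n/N^2$. Finally, $n=N$ for a local statistic, while $M=1$ and $n=N\bar\T/2$ for a link statistic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Here $M$ is fixed and $n=O(N)$. In (a) and (b), we condition on $\F$.

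(a) By \eqref{eq:count}, $\sum_{F,F'}a_Fa_{F'}W_{F\cup F'}$ has mean $(\theta^*)^2$. Hence $\hat V$ has mean $E[\hat\theta^2]-(\theta^*)^2=\sigma_N^2/N$. Next write $N^2\hat V=\sum_{s,s'}\Psi_{ss'}$, where
\[
\Psi_{ss'}=\sum_{F\subseteq E_s}\sum_{F'\subseteq E_{s'}}a_{s,F}\,a_{s',F'}\big(W_FW_{F'}-W_{F\cup F'}\big).
\]
Let $d_{ss'}=\dist(E_s,E_{s'})$. The weights factor over chains, so $\Psi_{ss'}=0$ unless one chain meets both $E_s$ and $E_{s'}$. In that case $\ell(E_s\cup E_{s'})>d_{ss'}$. With \eqref{eq:wbound}, this gives
\[
|\Psi_{ss'}|\le2\cdot16^M(1+d_{ss'})^{-2}\big(1+\ell(E_s\cup E_{s'})\big)^{2M+2}.
\]
For given $s$ and finite $d$, at most $2M^2$ indices $s'$ have $d_{ss'}=d$. When Lemma \ref{lem:var} is applied to the variables $\Psi_{ss'}$, the numbers $\lambda_e$ are therefore bounded, and at most $Mn$ of them are nonzero. Thus $\Var(N\hat V)\le Cn/N^2=O(1/N)$.

(b) For an integer $L\ge1$, put $\hat f_s^L=\hat f_s1[\ell(E_s)\le L]$. Then
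\[
|\hat f_s-\hat f_s^L|\le4^ML^{-1}(1+\ell(E_s))^{M+1}.
\]
By Lemma \ref{lem:var}, the variance of $N^{-1/2}\sum_s(\hat f_s-\hat f_s^L)$ is at most $C/L^2$. Let $U_L=N^{-1/2}\sum_s(\hat f_s^L-E\hat f_s^L)$, with variance $\sigma_{N,L}^2$. It follows that
\begin{equation}\label{eq:trunc}
\big\|\sqrt N(\hat\theta-\theta^*)-U_L\big\|_2\le C/L,\qquad|\sigma_N-\sigma_{N,L}|\le C/L.
\end{equation}

For fixed $L$, the variables $\hat f_s^L$ are uniformly bounded. Each depends only on the selections at nodes within strand distance $L$ of $E_s$. They therefore have a dependency graph of bounded degree. A standardized sum of $O(N)$ uniformly bounded variables with a dependency graph of bounded degree is asymptotically normal, provided that its variance is at least a positive constant times $N$ \citep{baldi}.

Take any sequence of networks and realizations of $\F$, and any subsequence along which the bounded numbers $\sigma_{N,L}^2$ converge. If the limit is positive, the result just quoted applies. If it is zero, then $U_L\to0$ in mean square. In both cases, $E[e^{\mathrm itU_L}]-e^{-t^2\sigma_{N,L}^2/2}\to0$. This convergence is thus uniform. By \eqref{eq:trunc}, the upper limit of the absolute difference in (b) is at most $C|t|/L$. Let $L\to\infty$.

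(c) The variable $\theta^*$ is $\F$-measurable, and $\sigma_N^2\to_p\sigma^2$ by (a). By (b) and iterated expectations,
\[
E\big[e^{\mathrm it\sqrt N(\hat\theta-\theta_N^0)}\big]
=E\big[e^{\mathrm it\sqrt N(\theta^*-\theta_N^0)}\,e^{-t^2\sigma_N^2/2}\big]+o(1)\to e^{-t^2(\Omega+\sigma^2)/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:effects}]
(a) We have
\[
\frac{E[Y_i(D_j-p)]}{p(1-p)}=E[Y_i\mid D_j=1]-E[Y_i\mid D_j=0],
\]
and this is zero for $j\notin B_i(G)$. Hence $E[\eta^*]=\eta$. The claims follow from Theorem \ref{thm:rate} and the law of total variance.

(b) The product in \eqref{eq:mustar} is a likelihood ratio, so $E[\mu_K^*(q)]=N^{-1}\sum_i\tau_i(G)E_q[Y_i]$. This differs from $\mu(q)$ by at most $\delta_K$. The summands of \eqref{eq:mustar} are bounded by $C(r,K,p)$. Two nonzero summands are independent unless their balls intersect. If the balls intersect, their centers are joined by a path of length at most $2r$ through units of degree at most $K$. Each summand is thus correlated with a bounded number of others, and $\Var(\mu_K^*(q))\le C(r,K,p)/N$. Theorem \ref{thm:rate} now gives the error bound.

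The share of units adjacent to a set $S$ is at most $N^{-1}\sum_{i\in S}\T_i^*$. Under uniform integrability, this tends to zero with $|S|/N$, uniformly in $N$. Apply this $r$ times, starting from the units of degree above $K$, to obtain $\sup_N\delta_K\to0$ as $K\to\infty$. It remains to let $K\to\infty$ so slowly that $C(r,K,p)=o(N^{1/2})$.

(c) Let $K$ bound the true degrees, so that $\delta_K=0$ and $\hat\mu_K(q)$ is unbiased. For $\eta$, apply the same argument to the local statistic $N^{-1}\sum_iY_i\sum_{j\in B_i(G)\setminus\{i\}}(D_j-p)/\{p(1-p)\}$.

(d) By Theorem \ref{thm:rate}, the numerator and the denominator of the cell mean are each estimated with error $O_p(N^{-1/2})$. The denominator is bounded away from zero in probability.
\end{proof}

\section{Proofs in Section \ref{sec:ext}}

\begin{proof}[Proof of Proposition \ref{prop:sal}]
Construct the partitions as in Lemma \ref{lem:strand}. Part (b) of that lemma is unchanged. Given $\F$, a vector of node selections now has probability proportional to the product of $w_e$ over all selections. This product equals
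\[
\prod_{e\in H}w_e\prod_{e\text{ reciprocated}}w_e.
\]
By the count in the proof of Theorem \ref{thm:chain}, a vector with given chains amounts to a free choice of one reciprocated link in each open chain and of a direction for each closed chain. This proves (a) conditional on $\F$ and the chains. The resulting distribution depends on the partitions only through the chains, so (a) follows.

For (b), repeat \eqref{eq:count} with each vector counted by its weight. A path $Q$ contributes $w(Q)\prod_{e\in Q}w_e$, which is zero for a node with no link. A cycle contributes $2\prod_{e\in Q}w_e$. For $F=\{e\}$, we have $n_F(H)=n_\emptyset(H)+n_\emptyset(H\setminus\{e\})$, and division by $n_\emptyset(H)$ gives the stated weights.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:robust}]
Consider an auxiliary survey in which the units with $\T_i<\T_i^*/2$ name all of their friends. All other units keep their lists and use the same injections $\bar\sigma_i$ in both surveys. The auxiliary survey satisfies Assumptions \ref{as:exch} and \ref{as:half}. Denote its weights, chain lengths and estimator by $W_e'$, $\ell_e'$ and $\hat\theta'$.

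At most $(2L+1)\delta N$ links are within strand distance $L$ of a link that touches a violating unit. For any other link $e$, the two surveys agree on which links within strand distance $L$ of $e$ are reported and on how these are joined. For such a link, $W_e1[\ell_e\le L]=W_e'1[\ell_e'\le L]$. By \eqref{eq:chain}, the weight of a single link is at most the length of its chain. Hence
\[
|\hat\theta_L-\hat\theta'|\le(2L+1)L\,\delta+\frac1N\sum_{e\in G}\ell_e'\,1[\ell_e'>L].
\]
Lemma \ref{lem:strand}(c) gives $\|\ell_e'1[\ell_e'>L]\|_2\le C2^{-L/4}$, and Theorem \ref{thm:rate} gives $\|\hat\theta'-\theta^*\|_2\le C\sqrt{\bar\T/N}$. The triangle inequality completes the proof.
\end{proof}

\end{document}
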